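# GRADIENT COVERS FOR EXACT NEAREST NEIGHBOR IN SMOOTH SPACES WITH PERTURBED QUERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a data structure for exact nearest neighbor search on an *arbitrary* $n$-point subset of a smooth space of fixed dimension $d$. Smooth means that, in given coordinates, the squared distance to the query has a Lipschitz gradient which can be evaluated. Answers are always exact. Query times are expectations over a randomly perturbed query, and the data are never perturbed.

If the gradient at each data point is bounded and has bounded density, we obtain $O(n)$ space and $O(\log n)$ query time. With bi-Lipschitz coordinates and $O(n\log n)$ space, noise of size $\sigma$ times the nearest neighbor distance suffices for query time $O(\sigma^{-d}\log^2 n)$. For data on an unknown $d$-manifold of bounded volume and known positive reach in the unit ball of $\mathbb R^D$, with queries in that ball, the time is $O(D(\sqrt D/\sigma)^d\log^2 n)$ after polynomial preprocessing. The smoothness assumption is sharp in the oracle model: if the gradient is only $\alpha$-Hölder with $\alpha<1$, then $\Omega(n^{(1-\alpha)/2})$ evaluations are needed.

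## 1. Introduction

In nearest neighbor search, a set $S$ of $n$ points in a metric space $(X,\mathrm{dist})$ is preprocessed so that the point of $S$ closest to a query $q$ can be found quickly. Data of high ambient dimension often lie on a manifold of low dimension. One would like exact search to have near-linear space and logarithmic time whenever this happens.

The cover tree of Beygelzimer, Kakade and Langford [BKL06] has these bounds when $S\cup\{q\}$ has a small expansion constant [KR02]; see [EK23] for a corrected analysis. This assumption concerns the placement of the points as well as the space. It fails for uneven data. It also fails for evenly spaced points on a segment once the query lies well off the segment. The doubling dimension [KL04, HM06] avoids these defects but, as [BKL06] points out, gives only approximate answers.

Exact search on arbitrary data is difficult even in Euclidean $\mathbb R^d$ for $d\ge3$. The classical structures have either space about $n^{\lceil d/2\rceil}$ [Cla88] or query time about $n^{1-1/\lceil d/2\rceil}$ [Mat92, AM93]. Average-case analyses take the data to be random [FBF77, BD26], perturbed [AAKK14], or exchangeable with the query [Cla99]. Distribution-sensitive structures allow arbitrary data, but are planar [AMMW07] or keep the large space bound [BDD+10].

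We introduce the *gradient cover*, which makes no assumption on the placement of the data. It requires a smooth space and a little noise in the query. The Voronoi cells of the space need not be convex, connected or algebraic.

### 1.1. Intrinsic Dimensionality

Our notion of dimension is of second order. Suppose the data points have distinct coordinates in $\mathbb R^d$, and identify each point with its coordinates. We write $|\cdot|$ for the Euclidean norm and $B(x,s)$ for the closed Euclidean ball.

A pair $f:S\to\mathbb R$, $g:S\to\mathbb R^d$ is *$L$-smooth* if for all $x,x'\in S$,

$$f(x')\le f(x)+g(x)\cdot(x'-x)+\tfrac L2|x'-x|^2,\qquad |g(x')-g(x)|\le L|x'-x|.\tag{1}$$

This holds with $g=\nabla f$ whenever $f$ has an $L$-Lipschitz gradient on a convex set containing $S$. The function $f$ need not be convex.

For $S$ in a metric space, the coordinates form a *chart* if

$$|x-x'|\le\mathrm{dist}(x,x')\le\Lambda|x-x'|$$

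for a constant $\Lambda$. A query $q$ is *$L$-regular* if $f=\mathrm{dist}(q,\cdot)^2$ comes with a $g$ such that $(f,g)$ is $L$-smooth and $|g(x)|\le L\,\mathrm{dist}(q,x)$ on $S$. The last condition is the usual bound on the gradient of a squared distance.

Hidden constants depend on $d$ and $\Lambda$. We use a real RAM that can sample uniform reals, solve algebraic problems of constant size, and perform the floor, logarithm and bit operations used for quadtrees. An evaluation of $f$ or $g$ takes unit time unless stated otherwise.

### 1.2. New Algorithmic Results

The basic result (Theorem 3.6) is not specific to distances. Any $n$ points in $\mathbb R^d$ can be stored in $O(n)$ space so that every smooth function can be minimized over them exactly. For points in the unit ball and constant $L$, the expected time is $O(\log n)$ whenever each $g(x)$ is bounded and has bounded density. For example, an adversary may choose the points and a smooth function, to which a random linear function is then added. The structure depends only on the coordinates, so one index serves all smooth metrics on them.

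The second result (Theorem 3.7) lets the noise shrink with the nearest neighbor distance. Call $q$ a *$\sigma$-perturbation*, for $0<\sigma\le1$, if it is uniform in a ball of radius $\rho>0$ about some point $q_0$, where $\rho\ge\sigma\,\mathrm{dist}(q_0,S)$. The algorithm knows none of $q_0$, $\rho$ and $\sigma$, and the bounds do not involve the aspect ratio of $S$.

Section 4 derives the last three rows of the following table. Their times are expectations over a $\sigma$-perturbation.

| Setting | Space | Exact query |
|---|---|---|
| $S\cup\{q\}$ has expansion constant $c$ [BKL06, EK23] | $O(n)$ | $c^{O(1)}\log n$ |
| Euclidean $\mathbb R^d$, worst case [Mat92, AM93] | near-linear | about $n^{1-1/\lceil d/2\rceil}$ |
| Smooth, strongly convex norm on $\mathbb R^d$ | $O(n\log n)$ | $O(\sigma^{-d}\log^2n)$ |
| Compact Riemannian $d$-manifold, queries within a fixed distance of $S$ | $O(n\log n)$ | $O(\sigma^{-d}\log^2n)$ |
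| Unknown $d$-manifold of fixed reach and volume, data and queries in the unit ball of $\mathbb R^D$ | $O(nD+n\log n)$ | $O(D(\sqrt D/\sigma)^d\log^2n)$ |

Section 5 shows that neither smoothness nor noise can be dropped. It also shows that no method relying only on the triangle inequality attains these bounds. Our structures are static, their constants are large, and we report no experiments.

### 1.3. Techniques

If $x$ minimizes a smooth function over $S$, then a short gradient step from $x$ stays in the *Euclidean* Voronoi cell of $x$. This is the familiar stationarity condition for projected gradient descent (see [BE13]). Our task is to test it for many points at once.

We group points whose suitably thickened Voronoi cells have about the same shape and position. The main observation, Lemma 3.2(b), is that the points of such a group lie within a constant times the *smallest* width of their common shape. A single gradient evaluation therefore tests the whole group, however long and thin the cells are.

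The grouping uses a version of the engulfing property of Macbeath regions [ELR70]. Arya, da Fonseca and Mount [AFM17] built a leveled graph of such regions for approximate polytope membership, and theirs is the closest earlier structure. Pruning by sets of normals is used as a heuristic in graphics [JC01]. Our construction uses sample queries to organize the data, as does the lazy construction in the preprint of [BKL06]. The perturbation model follows the idea of smoothed analysis [ST04].

## 2. Constructing and Using a Gradient Cover

### 2.1. The Gradient Cover Datastructure

Let $P\subset\mathbb R^d$ have $n\ge2$ points. Place the origin at one of them, let $\delta=\max_{x\in P}|x|$, and let $K=[-2\delta,2\delta]^d$. The *excess* of $x\in P$ at $z$ is

$$e_x(z)=|z-x|^2-\min_{x'\in P}|z-x'|^2 .$$

It is nonnegative, and it is convex because it is a maximum of affine functions. Each difference $e_x-e_{x'}$ is affine, with gradient $2(x'-x)$. The *sections* of $x$ are the convex sets

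$$C(x,h)=\{z\in K:e_x(z)\le h\}.$$

Thus $V(x)=C(x,0)$ is the Euclidean Voronoi cell of $x$ within $K$.

A *gradient cover* of $P$ is a leveled directed acyclic graph with one root. Each node $a$ has a pivot $p(a)\in P$, a possibly rotated box $\mathrm{Test}(a)$, and a possibly empty list $\mathrm{List}(a)\subset P$. There are two invariants.

1. (listing) Every point of $P$ is in exactly one list.
2. (covering) For every $x\in P$ there is a path from the root to the node listing $x$, on which every node $a$ satisfies
$$V(x)+B(0,2|x-p(a)|)\subset\mathrm{Test}(a).$$

The *weight* of the cover is

$$W=\delta^{-d}\sum_a\mathrm{vol}(\mathrm{Test}(a))\,\big(1+|\mathrm{Children}(a)|+|\mathrm{List}(a)|\big).$$

We will construct covers of size $O(n)$ and weight $O(\log n)$.

### 2.2. Query Operations

This section gives the algorithms and proves them correct. Their costs are bounded in Section 3.

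#### 2.2.1. Minimizing a smooth function

> **Algorithm 1. Minimize**(gradient cover, oracles $f,g$, bounds $L,G>0$)
>
> 1. Set $\eta=\delta/(G+L\delta)$ and put the root in a queue.
> 2. While the queue is nonempty, remove a node $a$. If $p(a)-\eta g(p(a))\in\mathrm{Test}(a)$, *open* $a$:
>    - (a) evaluate $f$ on $\mathrm{List}(a)$;
>    - (b) enqueue the children of $a$ that have not been enqueued before.
> 3. Return an evaluated point of least value.

**Theorem 2.1.** *If $(f,g)$ is $L$-smooth and $|g|\le G$ on $P$, then **Minimize** returns a minimizer of $f$ on $P$.*

*Proof.* Write $z(x)=x-\eta g(x)$, and let $x$ be a minimizer. For $x'\in P$ put $v=x'-x$. Since $\eta L\le1$, (1) gives

$$|z(x)-x'|^2-|z(x)-x|^2=|v|^2+2\eta\,g(x)\cdot v\ \ge\ 2\eta\,(f(x')-f(x))\ \ge\ 0 .$$

Since $\eta G\le\delta$, we also have $z(x)\in K$. Hence $z(x)\in V(x)$.

The map $z$ is 2-Lipschitz by (1). The covering invariant therefore gives $z(p(a))\in\mathrm{Test}(a)$ for every node $a$ on the path of $x$. All these nodes are opened, so $x$ is evaluated. □

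#### 2.2.2. Finding the nearest neighbor at any scale

Let $S$ have a chart. We use two known structures.

First, $S$ has constant doubling dimension. By [HM06], a structure of size $O(n)$, built in $O(n\log n)$ expected time, finds a 2-approximate nearest neighbor of any $q\in X$ in $O(\log n)$ time.

Second, we build the BBD-tree of the coordinates with the midpoint rule [AMN+98]. A *midpoint box* is obtained from a bounding cube by repeatedly halving a longest side, with ties broken by index. Any two such boxes, taken half-open, are nested or disjoint. The BBD-tree is a binary tree with $O(n)$ nodes and depth $O(\log n)$, built in $O(n\log n)$ time. Each node has a cell, which is a midpoint box or the difference of two nested ones. The children partition their parent's cell, and each leaf holds at most one point.

For disjoint cells $Z$ that all meet a ball of radius $s$,

$$\sum_Z\min(\mathrm{diam}\,Z,\ s)^d=O(s^d).\tag{2}$$

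To see this, take a point of $Z$ in the ball. Consider the largest midpoint box that contains this point, lies in the outer box of $Z$, and has diameter at most $s$. Its volume is $\Omega(\min(\mathrm{diam}\,Z,s)^d)$. It is not contained in the removed box, so at least half of it lies in $Z$. These portions are disjoint and lie in a ball of radius $2s$, which gives (2).

At every node of the BBD-tree holding at least two points, we store a gradient cover of those points.

> **Algorithm 2. Find-Nearest**(query $q$, bound $L$)
>
> 1. Find a 2-approximate nearest neighbor $p$. If $\mathrm{dist}(q,p)=0$, return $p$.
> 2. Let $t$ be the power of two with $2\,\mathrm{dist}(q,p)\le t<4\,\mathrm{dist}(q,p)$.
> 3. Visit the root of the BBD-tree. At a visited node with cell $Z$:
>    - (a) if $Z$ misses $B(p,t)$, do nothing;
>    - (b) else if $Z$ holds at most one point, evaluate that point, if any;
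>    - (c) else if $\mathrm{diam}\,Z\le t$, run **Minimize** on its cover with bounds $L$ and $G=3Lt$;
>    - (d) else visit both children.
> 4. Return the closest point found.

**Theorem 2.2.** *If $q$ is $L$-regular, then **Find-Nearest** returns a nearest neighbor of $q$.*

*Proof.* A nearest neighbor $x$ satisfies $|x-p|\le\mathrm{dist}(x,p)\le2\,\mathrm{dist}(q,p)\le t$. It therefore lies in a cell handled in Step 3(b) or 3(c). Every point $x'$ handled in Step 3(c) has $|x'-p|\le2t$, so $|g(x')|\le|g(p)|+2Lt\le3Lt$. Theorem 2.1 applies. □

### 2.3. Batch Construction

Rescale so that $\delta=1$. Let $m=\lceil\log_2n\rceil$, and let $k$ be a constant multiple of $m$, fixed in Section 3.1. If $n$ is below a suitable constant, we list all points at the root and take $\mathrm{Test}=[-4,4]^d$.

Otherwise, draw independent uniform points from $K$, and let $U_j$ consist of the first $k2^j$ of them. For $h>0$, the set $\{e_x=h\}$ lies in finitely many hyperplanes. Almost surely, then, no $e_x$ takes the same positive value at two sample points.

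During construction each node also has a box $\mathrm{Box}(a)$, and each point remembers its path. For an ellipsoid or box $E$, we write $\lambda E$ for its dilation by $\lambda$ about its center.

> **Algorithm 3. Construct**($P$)
>
> 1. Create a root at level 0, with pivot $0$, box $K$ and list $P$.
> 2. For $j=1,\dots,m$:
>    - (a) For each $u\in U_j$, search from the root, opening each reached node whose box contains $u$. Let $w(u)$ be the point closest to $u$ in the opened lists. Add $u$ to a set $U(a)$ for each opened node $a$ of level $j-1$.
>    - (b) Clear all marks. For each $x$ listed at a node $a$ of level $j-1$:
>      - (i) Let $h$ be the $k$-th smallest value of $|u-x|^2-|u-w(u)|^2$ over $u\in U(a)$. If $h=0$, leave $x$ at $a$ permanently and skip (ii)–(v).
>      - (ii) Let $Y$ be the $k$ points with the smallest values. Compute an ellipsoid $E_x$ with $E_x\subset\mathrm{conv}\,Y\subset dE_x$.
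>      - (iii) If a point of $Y\cap\frac12E_x$ is marked by a node, let $b$ be such a node. Otherwise create a node $b$ at level $j$ with pivot $x$, let $\mathrm{Box}(b)$ be the box circumscribed about $\gamma E_x$ along its axes, and mark $Y\cap\frac12E_x$ by $b$.
>      - (iv) Let $O_x$ be the set of $z$ that lie in every box on the current path of $x$ and satisfy $|z-x|^2\le|z-w(u)|^2+h$ for all $u\in U(a)$. Abort unless $O_x\subset\mathrm{Box}(b)$.
>      - (v) Move $x$ to $\mathrm{List}(b)$, and add the edge from $a$ to $b$ if it is absent.
> 3. For each node $a$, let $s(a)$ be the largest distance from $p(a)$ to a point whose path contains $a$. Form $\mathrm{Test}(a)$ by moving every face of $\mathrm{Box}(a)$ outward by $2s(a)$.

The constant $\gamma$ comes from Lemma 3.2. By John's theorem, $E_x$ can be the smallest ellipsoid enclosing $Y$, shrunk by the factor $d$. The set $O_x$ is a polytope, so Step (iv) consists of $2d$ linear programs. In fixed dimension, both kinds of problem take linear time [CM96].

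**Theorem 2.3.** (*Construction Correctness*) *If **Construct** does not abort, it returns a gradient cover of $P$.*

*Proof.* Put $C_0(x)=K$. If $x$ moves in round $j$ with value $h$, put $C_j(x)=C(x,h)$. We show by induction that $C_j(x)$ lies in $C_{j-1}(x)$, lies in the level $j$ box on the path of $x$, and contains at least $k$ points of $U_j$.

At the start of round $j$, every $V(x)$ lies in all boxes on the path of $x$. So Step 2(a) finds a true Euclidean nearest neighbor $w(u)$, and the values in (i) equal $e_x(u)$.

Let $x$ be listed at a node $a$ of level $j-1$. The set $C_{j-1}(x)$ lies in every box on its path, so $U(a)\supset U_j\cap C_{j-1}(x)$. This intersection has at least $k$ points, and $C_{j-1}(x)$ is a sublevel set of $e_x$. Hence $h$ is the $k$-th smallest value of $e_x$ on all of $U_j$, and $C_j(x)\subset C_{j-1}(x)$. It follows that $C_j(x)\subset O_x$, and Step (iv) gives $C_j(x)\subset\mathrm{Box}(b)$. This completes the induction.

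Every $C_j(x)$ contains $V(x)$, so Step 3 establishes the covering invariant. The listing invariant is clear. □

## 3. The Runtime Analysis

### 3.1. Size and Weight

We begin with three lemmas about convex sets, keeping the normalization $\delta=1$.

**Lemma 3.1.** (*Containment Bound*) *If a convex set $O$ contains an ellipsoid $E$ and $\mathrm{vol}\,O\le\beta\,\mathrm{vol}\,E$, then $O\subset2d\beta E$.*

*Proof.* After an affine map, $E$ is the unit ball. Let $\omega_i$ be the volume of the unit ball in $\mathbb R^i$. A point $z\in O$ and the equatorial disc orthogonal to it span a cone inside $O$. This cone has volume $|z|\omega_{d-1}/d\ge|z|\omega_d/(2d)$, so $|z|\le 2d\beta$. □

**Lemma 3.2.** (*Overlap Bound*) *For each $\beta\ge1$ there are constants $\gamma,\gamma'$, depending only on $d$ and $\beta$, with the following property. Suppose*

$$E\subset C(x,h)\subset O,\qquad E'\subset C(x',h')\subset O',$$

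*where $E,E'$ are ellipsoids and $O,O'$ are convex sets of volume at most $\beta\min(\mathrm{vol}\,E,\mathrm{vol}\,E')$. If $\frac12E$ meets $\frac12E'$, then*

*(a) $O\cup O'\subset\gamma E\cap\gamma E'$;*

*(b) $|x-x'|\le\gamma's$, where $s$ is the shortest semi-axis of $E$.*

*Proof.* (a) Let $z\in\frac12E\cap\frac12E'$, and let $M,M'$ be $E,E'$ translated to the origin. Put $\alpha=2d\beta+1$. By Lemma 3.1,

$$z+\tfrac12M\subset E\subset O\subset z+\alpha M,$$

and likewise for the primed sets.

Let $e=e_x-h$ and $e'=e_{x'}-h'$. Statement (a) is symmetric, so assume $e(z)\le e'(z)$. For $v\in\frac12M'$, both points $z\pm v$ lie in $C(x',h')$. Since $e-e'$ is affine,

$$e(z+v)+e(z-v)=e'(z+v)+e'(z-v)+2(e-e')(z)\le0 .$$

So one of $z\pm v$ lies in $C(x,h)$, and therefore $v\in\alpha M$. This shows $M'\subset2\alpha M$.

The volume of $2\alpha M$ is at most $(2\alpha)^d\beta\,\mathrm{vol}\,M'$. Applying Lemma 3.1 again gives

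$$M'\subset\lambda M\quad\text{and}\quad M\subset\lambda M',\qquad\text{where }\lambda=2d(2\alpha)^d\beta .$$

Thus (a) holds with $\gamma=\alpha\lambda+1$.

(b) Let $H=\max(h,h')$. Since $e_x(y)\le|y-x|^2$ and $B(x,1)\subset K$, the section $C(x,h)$ contains the ball $B(x,\min(\sqrt h,1))$. The same holds for $x'$. Both sections lie in $\gamma E$, so

$$\gamma s\ge\min(\sqrt H,1).$$

If $H\ge1$, then $|x-x'|\le2\le2\gamma s$.

Otherwise $H\le\gamma^2s^2$. The ball $B(z,s/(2\lambda))$ lies in $E\cap E'$, where both $e_x$ and $e_{x'}$ take values in $[0,H]$. Their difference is affine with slope $2|x-x'|$, and has absolute value at most $H$ on this ball. Hence $|x-x'|\le\lambda H/s\le\lambda\gamma^2s$. Take $\gamma'=\lambda\gamma^2$. □

Let $\mu$ be the uniform probability measure on $K$, and let $N_j=k2^j$.

**Lemma 3.3.** (*Sampling Bound*) *There is a constant $c_1\ge1$, depending only on $d$, such that if $N_m\le n^2$, the following holds with probability at least $1/2$. For all $j\le m$ and all closed convex $C\subset K$,*

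$$|U_j\cap C|\le c_1(N_j\mu(C)+m),\qquad N_j\mu(C)\le c_1(|U_j\cap C|+m).\tag{3}$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities [BBL05, Theorem 5.1]. For $N$ independent samples and a class of constant VC dimension, they give the following with probability $1-\varepsilon$. For every set in the class, the sample count and its expectation are each at most twice the other plus $O(\log(N/\varepsilon))$.

Apply this to ellipsoids, for each $j$, with $\varepsilon=1/(2m)$. By John's theorem, a convex body lies between some ellipsoid $E$ and $dE$, and their volumes differ by the factor $d^d$. A flat convex set lies in ellipsoids of arbitrarily small volume. □

We now fix $\beta=4c_1^2d^d$ and $k=\lceil2^d\beta\rceil m$, and take $\gamma$ from Lemma 3.2. The condition $N_m\le n^2$ holds once $n$ exceeds a constant.

**Lemma 3.4.** (*Level Bound*) *If (3) holds, then **Construct** does not abort, and:*

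*(a) level $j$ has $O(2^j)$ nodes;*

*(b) every node has $O(1)$ children;*

*(c) $\mathrm{Box}(a)$ and $\mathrm{Test}(a)$ have volume $O(2^{-j})$ for every node $a$ of level $j$.*

*Proof.* Consider a point $x$ that reaches Step (ii) in round $j$, from a node $a$. A point $u\in U_j\cap O_x$ lies in every box on the path of $x$, so $u\in U(a)$. The constraint that $u$ contributes to $O_x$ then gives $e_x(u)\le h$, so $u\in Y$. Thus each of the convex sets

$$\mathrm{conv}\,Y\subset C(x,h)\subset O_x$$

contains exactly $k$ points of $U_j$. By (3) and $k\ge2c_1m$,

$$\frac{2^{-j}}{2c_1d^d}\le\mu(E_x)\le\mu(O_x)\le2c_12^{-j}.\tag{4}$$

So any two points processed in round $j$ satisfy the volume hypothesis of Lemma 3.2. Also, by (3) and (4), the number of points of $U_j$ in $\frac12E_x$ is at least $k/(2c_1^2(2d)^d)-m\ge m$. All of them belong to $Y$.

If $x$ is sent to $b$, then $\frac12E_x$ meets $\frac12E_{p(b)}$. Lemma 3.2(a) gives $O_x\subset\gamma E_{p(b)}\subset\mathrm{Box}(b)$, so the algorithm does not abort. Lemma 3.2(b) shows that $s(b)$ is at most a constant times the shortest side of $\mathrm{Box}(b)$. Together with (4), this proves (c). For the root, (c) is immediate.

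Each node of level $j$ marks at least $m$ points of $U_j$, and no point is marked twice in a round. So there are at most $N_j/m=O(2^j)$ such nodes, proving (a).

If $x$ moves from $a$ to $b$, then $E_{p(b)}\subset\gamma E_x$ and $E_x\subset\mathrm{Box}(a)$. Hence the points marked by $b$ lie in $(\gamma+1)\mathrm{Box}(a)$. By (c) and (3), this box contains $O(m)$ points of $U_j$. Each child of $a$ marks at least $m$ of them, proving (b). □

**Theorem 3.5.** (*Space and Construction Time*) *For any $n$ points in $\mathbb R^d$, a gradient cover of size $O(n)$ and weight $O(\log n)$ can be built in $O(n\log^2n)$ expected time.*

*Proof.* Assume (3). By Lemma 3.4 there are $O(2^m)=O(n)$ nodes and edges.

Suppose $x$ is left permanently at level $j-1$ in round $j$. Then $V(x)$ contains $k$ points of $U_j$, so $2^{-j}=O(\mu(V(x)))$ by (3). The numbers $\mu(V(x))$ sum to 1. Together with Lemma 3.4, this shows that after round $j$,

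$$\sum_a2^{-\mathrm{level}(a)}\big(1+|\mathrm{Children}(a)|+|\mathrm{List}(a)|\big)=O(1+j+n2^{-j}).\tag{5}$$

The last term accounts for the points listed at level $j$. Taking $j=m$ and using Lemma 3.4(c) gives $W=O(\log n)$.

In round $j$, a box of level $i<j$ contains $O(N_j2^{-i})$ sample points, by (3). By (5), Step 2(a) therefore takes $O(N_j(j+n2^{-j}))$ time. The sum over $j$ is $O(n\log^2n)$. Each $U(a)$ has $O(m)$ points and each path has $O(m)$ boxes, so Step 2(b) takes $O(m)$ time per point per round. This also totals $O(n\log^2n)$.

We restart whenever a run aborts or exceeds these bounds on time, size or weight. By Lemma 3.3, the expected number of runs is at most two. By Theorem 2.3, the accepted output is a gradient cover whether or not (3) held. □

It follows that the structure of Section 2.2.2 has size $O(n\log n)$ and takes $O(n\log^3n)$ expected time to build.

### 3.2. Query Analysis

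From here on the structure is fixed, and expectations are over the query alone. The query distribution may depend on the structure. No independence is required between the vectors $g(x)$.

**Theorem 3.6.** (*Query Time, Linear Space*) *Let $P\subset\mathbb R^d$ be any set of $n\ge2$ points, stored in the cover of Theorem 3.5. Let $(f,g)$ be a random $L$-smooth pair with $|g|\le G$, such that each $g(x)$ has density at most $\phi$. Then **Minimize** returns an exact minimizer of $f$ on $P$ in expected time*

$$O\big(\phi\,(G+L\,\mathrm{diam}\,P)^d\log n\big).$$

*Proof.* The running time is $O(1+T)$, where

$$T=\sum_a\mathbf 1\big[p(a)-\eta g(p(a))\in\mathrm{Test}(a)\big]\,\big(1+|\mathrm{Children}(a)|+|\mathrm{List}(a)|\big).$$

The indicator for $a$ has expectation at most $\phi\,\eta^{-d}\,\mathrm{vol}(\mathrm{Test}(a))$. Hence

$$\mathbb E\,T\le\phi\,(G+L\delta)^d\,W.\tag{6}$$

We have $\delta\le\mathrm{diam}\,P$ and $W=O(\log n)$. Finally, $\phi G^d=\Omega(1)$ because $g(x)$ is supported in $B(0,G)$. □

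Inequality (6) uses only the density bound. It holds for any fixed parameters $L$ and $G$, even when they are not valid bounds for $(f,g)$.

**Theorem 3.7.** (*Query Time, All Scales*) *Let $S$ be any $n$-point subset of a metric space, given with a chart and stored in the $O(n\log n)$ space structure of Section 2.2.2. Let $q$ be a random $L$-regular query that always lies within distance $R$ of a fixed point $x_0\in S$. If each $g(x)$ has density at most $\phi$, then **Find-Nearest** returns an exact nearest neighbor in expected time*

$$O\big(\phi\,(LR)^d\log^2n\big).$$

*The algorithm is not given $x_0$, $R$ or $\phi$.*

*Proof.* The cells that reach Step 3(d) at a given depth are disjoint, meet $B(p,t)$, and have diameter above $t$. By (2) there are $O(1)$ of them. So the total time is $O(\log n)$ plus a constant times the sum of the quantities $T$ over the calls to **Minimize**.

We have $\mathrm{dist}(q,p)\le2R$. Hence $t<8R$ and $|p-x_0|\le3R$, and so $B(p,t)\subset B(x_0,11R)$.

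Suppose a call is made at a node $v$ whose parent has cell $Z$. Then $Z$ meets $B(x_0,11R)$, and

$$t\le t_v:=\min(\mathrm{diam}\,Z,\ 11R).$$

For the root, put $t_v=11R$. The number $t_v$ does not depend on $q$.

The scale $t$ does depend on $q$. We therefore bound the cost at $v$ by the sum of the quantities $T$ for all powers of two $t\le t_v$ that are at least the diameter of the cell of $v$. For each such $t$ we have $G+L\delta\le4Lt$. By (6), the expected sum is at most

$$\sum_{t\le t_v}\phi\,(4Lt)^d\,O(\log n)=O(\phi L^dt_v^d\log n).$$

At each depth, (2) gives $\sum_vt_v^d=O(R^d)$ over the nodes where a call is possible. Summing over the $O(\log n)$ depths proves the bound. The additive $O(\log n)$ is absorbed, since $|g(x_0)|\le LR$ forces $\phi(LR)^d=\Omega(1)$. □

## 4. Smooth Spaces

We now verify the hypotheses in three settings. Throughout, $q$ is a $\sigma$-perturbation of $q_0$ with radius $\rho$. Let $x_0$ be a nearest neighbor of $q_0$, and put

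$$R=\rho+\mathrm{dist}(q_0,S)\le2\rho/\sigma .$$

Then $q$ is always within distance $R$ of $x_0$.

Manifolds need several charts. Suppose $S$ is split into $O(1)$ pieces, each with its own chart and structure. Find a 2-approximate nearest neighbor $p_i$ in each piece, and let $r=\min_i\mathrm{dist}(q,p_i)$. Run **Find-Nearest** only on the pieces with $\mathrm{dist}(q,p_i)\le2r$. Any piece containing a nearest neighbor qualifies.

Since $r\le2R$, a searched piece has a point within $5R$ of $x_0$. Call such pieces *relevant*. Each relevant piece has a fixed point within $6R$ of every possible query. Theorem 3.7 thus applies to it with $6R$ in place of $R$.

### 4.1. Normed Spaces

**Theorem 4.1.** *Fix a norm on $\mathbb R^d$ whose square is $C^2$ with positive definite Hessian away from the origin. Any $n$ points can be stored in $O(n\log n)$ space so that every nearest neighbor query is answered exactly, and every $\sigma$-perturbation takes $O(\sigma^{-d}\log^2n)$ expected time. The constants depend on the norm.*

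*Proof.* A multiple of the identity is a chart. By homogeneity, the eigenvalues of the Hessian lie between two positive constants. So every query is $O(1)$-regular, and $q\mapsto g(x)$ is bi-Lipschitz for each $x$. Hence $\phi=O(\rho^{-d})$ and $\phi R^d=O(\sigma^{-d})$. Apply Theorem 3.7. □

This includes the Euclidean norm. It does not include $\ell_p$ for $p\ne2$.

### 4.2. Riemannian Manifolds

**Theorem 4.2.** *Fix a smooth compact Riemannian $d$-manifold without boundary, with injectivity radius $\iota$. Assume that distances and inverse exponential maps can be evaluated in unit time. Any $n$ points can be stored in $O(n\log n)$ space so that every geodesic nearest neighbor query is answered exactly, and every $\sigma$-perturbation with $R\le\iota/40$ takes $O(\sigma^{-d}\log^2n)$ expected time. The constants depend on the manifold.*

*Proof.* Cover the manifold by $O(1)$ geodesic balls of radius $\iota/10$, and split $S$ accordingly. Rescaled normal coordinates give a chart on each ball. If $r>\iota/20$ we scan $S$. This never happens when $R\le\iota/40$.

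Otherwise, the ball of every searched piece lies within $\iota/2$ of $q$. When $R\le\iota/40$, so does the ball of every relevant piece. The squared distance is smooth on the compact set of pairs at distance at most $\iota/2$, so $q$ is $O(1)$-regular on these pieces.

Up to a linear map with bounded norm and bounded inverse, $g(x)$ equals $-2\exp_x^{-1}(q)$. On this range, $q\mapsto\exp_x^{-1}(q)$ is injective with Jacobian bounded below. Thus $\phi=O(\rho^{-d})$, and Theorem 3.7 applies. □

### 4.3. Unknown Manifolds in High Dimension

In this setting the algorithm receives only the points, the dimension $d$ and a bound $\tau$. Recall that a set has *reach* at least $\tau$ if every point at distance less than $\tau$ from it has a unique closest point in it.

**Theorem 4.3.** *Let $S$ be any $n$ points on an unknown smooth compact $d$-manifold $\mathcal M$, without boundary and with reach at least $\tau$, in the unit ball of $\mathbb R^D$. There is a structure of size $O(nD+n\log n)$ that answers every Euclidean nearest neighbor query in the unit ball exactly. Every $\sigma$-perturbation supported in that ball takes expected time*

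$$O\big(D\,(\sqrt D/\sigma)^d\log^2n\big).$$

*The constants depend only on $d$, $\tau$ and $\mathrm{vol}\,\mathcal M$. The expected construction time is polynomial in $n$, $D$ and $\log(2/\Delta)$, where $\Delta$ is the least interpoint distance.*

*Proof.* In this proof $x$ denotes a point of $\mathbb R^D$, and $y(x)$ will be its coordinates.

*Tangent spaces.* Let $\Pi_x$ be the orthogonal projection onto the tangent space of $\mathcal M$ at $x$. By [Fed59, Theorem 4.18] and [BLW19],

$$|(I-\Pi_x)(x'-x)|\le\frac{|x'-x|^2}{2\tau},\qquad\|\Pi_x-\Pi_{x'}\|\le\frac{|x'-x|}{\tau}.$$

We look for symmetric matrices $0\preceq A_x\preceq I$, one for each $x\in S$, such that

$$\mathrm{tr}\,A_x\le d+\tfrac12,\qquad|(I-A_x)(x'-x)|\le\frac{2|x'-x|^2}{\tau},\qquad\|A_x-A_{x'}\|\le\frac{2|x'-x|}{\tau}.$$

These constraints are convex. Let $\varepsilon$ be a small constant times $\min(\Delta,1/D)$. Any symmetric matrices within $\varepsilon/2$ of $(1-2\varepsilon)\Pi_x+\varepsilon I$ are feasible. The ellipsoid method therefore finds a solution in the stated time.

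Split $S$ greedily into pieces of radius $\zeta\tau$ about centers that are $\zeta\tau$ apart, where $\zeta$ is a small constant depending on $d$. A ball of radius $\zeta\tau/2$ centered on $\mathcal M$ contains $\Omega(\tau^d)$ of its volume [NSW08]. So there are $O(1)$ pieces.

Fix a piece with center $o$. By the trace bound, at most $d$ eigenvalues of $A_o$ exceed $1-1/(2d+2)$. Hence the range between this value and 1 contains an open interval of length $\theta=1/(2(d+1)^2)$ with no eigenvalue of $A_o$. For small $\zeta$, Weyl's inequality shows that the middle half of this interval contains no eigenvalue of $A_x$, for any $x$ in the piece.

Let $Q_x$ project onto the eigenvectors of $A_x$ above this gap. These projections have a common rank $d'\le d$. On the kernel of $Q_x$, the eigenvalues of $I-A_x$ are at least $\theta/2$. This fact and the Davis–Kahan theorem give, respectively,

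$$|(I-Q_x)(x'-x)|=O(|x'-x|^2/\tau),\qquad\|Q_x-Q_{x'}\|=O(|x'-x|/\tau),\tag{7}$$

with constants depending only on $d$. Choose $\zeta$ so small that, within the piece, these quantities are at most $|x'-x|/4$ and $1/4$.

*Charts.* Put $y(x)=Q_ox$, viewed as a point of $\mathbb R^{d'}$. By the last two bounds,

$$|y(x')-y(x)|\le|x'-x|\le2|y(x')-y(x)|,$$

so $y$ is a chart. If $d'=0$, the piece is a single point and needs no structure.

The map $Q_o$ sends the range of $Q_x$ bijectively onto the range of $Q_o$. Let $J_x$ be its inverse, whose singular values lie in $[1,4/3]$. The map $I-J_xQ_o$ vanishes on the range of $Q_x$. So, with $v=x'-x$,

$$v-J_xQ_ov=(I-J_xQ_o)(I-Q_x)v,\qquad J_{x'}-J_x=(I-J_xQ_o)(Q_{x'}-Q_x)J_{x'}.$$

By (7), these have norms $O(|v|^2)$ and $O(|v|)$. It suffices to compute $y(x)$ and $J_x$ to within a small multiple of $\Delta^2$, which changes only the constants.

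*Queries.* Let $f(x)=|x-q|^2$ and $g(x)=2J_x^{\mathsf T}(x-q)$. Each takes $O(D)$ time to evaluate. We have

$$f(x')-f(x)=2(x-q)\cdot v+|v|^2,\qquad g(x')-g(x)=2J_{x'}^{\mathsf T}v+2(J_{x'}-J_x)^{\mathsf T}(x-q).$$

Since $|x-q|\le2$, the preceding bounds show that $q$ is $O(1)$-regular.

The projection of $q$ onto any $d'$-dimensional subspace has density at most $\omega_{D-d'}/(\omega_D\rho^{d'})$. This is at most $(\sqrt D/\rho)^{d'}$, because $\omega_{i-1}/\omega_i\le\sqrt i$. The singular values of $J_x$ are bounded below, so $\phi R^{d'}=O((\sqrt D/\sigma)^d)$. Apply Theorem 3.7 in dimension $d'$ to each relevant piece. □

If only one cover is kept per piece, Theorem 3.6 gives space $O(nD)$, linear in the input, and expected time $O(D(\sqrt D/\rho)^d\log n)$.

## 5. Lower Bounds

Here the algorithm knows the data and has unlimited space and preprocessing time. It learns about the query only by evaluating $f$ and $\nabla f$ at points of its choice in $[0,1]^d$.

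Let $S_n=\{1/n,2/n,\dots,1\}$, which has expansion constant at most 3. Let $b(u)=\max(0,1-4|u|^2)^2$. This function has a Lipschitz gradient, vanishes for $|u|\ge1/2$, and satisfies $b(0)=1$ and $\nabla b(0)=0$.

**Theorem 5.1.** (*Smoothness Is Necessary*)

*(a) Place $S_n$ on the horizontal axis of the Euclidean plane. An algorithm that is always correct in every metric space makes $\Omega(\sqrt n)$ evaluations on every query $(t,1)$ with $t\in[1/4,3/4]$.*

*(b) Let $0<\alpha<1$. There is a distribution of metric queries to $S_n$ such that $f'$ is bounded, is $\alpha$-Hölder with constant $O(1)$, and has density at most 1 at each data point. On this distribution, any algorithm that is correct with probability $2/3$ makes $\Omega(n^{(1-\alpha)/2})$ evaluations in expectation.*

*Proof.* For $0\le\alpha<1$, let $\varepsilon=c_2n^{-1-\alpha}$ with $c_2$ a small constant, and define

$$f_{t,i}(y)=1+(y-t)^2-\varepsilon\,b(ny-i).$$

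On $[0,1]$, the function $\sqrt{f_{t,i}}$ is 1-Lipschitz and at least $1/2$. It is therefore the distance from a new point in a metric extension of $[0,1]$.

Let $I_t=\{i:(i/n-t)^2<\varepsilon\}$. For large $n$, this set has $\Theta(n^{(1-\alpha)/2})$ elements. If $i\in I_t$, then $i/n$ is the unique minimizer of $f_{t,i}$ on $S_n$. An evaluation distinguishes $f_{t,i}$ from $1+(y-t)^2$ only if $|ny-i|<1/2$, and these intervals are disjoint.

For (a), take $\alpha=0$. On the planar query, the algorithm must probe the interval of every $i\in I_t$ other than its output. Otherwise it errs on some $f_{t,i}$.

For (b), take $t$ uniform in $[1/4,3/4]$ and $i$ uniform in $I_t$. The derivative of the bump term has size $O(n^{-\alpha})$ and Lipschitz constant $O(n^{1-\alpha})$, so its Hölder constant is $O(1)$. At a data point, $f'_{t,i}(y)=2(y-t)$, which has density 1. Even given $t$, an algorithm making $T$ evaluations finds $i$ with probability at most $(T+1)/|I_t|$. Markov's inequality gives the bound in expectation. □

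Part (a) applies to cover trees and ball trees. For uniform $t$, Theorem 3.6 answers the same planar queries in $O(\log n)$ expected time.

**Theorem 5.2.** (*Noise Is Necessary*) *For every sufficiently large $\phi$, there is an instance of Theorem 3.6 with $L,G,\mathrm{diam}\,P=O(1)$ and $n=\Theta(\sqrt\phi)$ on which any algorithm that is correct with probability $2/3$ makes $\Omega(n)$ evaluations in expectation.*

*Proof.* Let $\xi$ be uniform in $B(0,\rho)$, where $\omega_d\rho^d=1/\phi$. Let $P$ be a grid in $[0,1]^d$ with spacing $s=(2\rho\sqrt d)^{1/2}$, so that $n=\Theta(\sqrt\phi)$. Choose $x$ uniformly from $P$ and put

$$f(y)=\xi\cdot y-s^2\,b((y-x)/s).$$

The gradient is bounded, is $O(1)$-Lipschitz, and equals $\xi$ on $P$. The linear term varies by at most $\rho\sqrt d<s^2$ over the cube, so $x$ is the unique minimizer on $P$. The bumps for different $x$ are nonzero on disjoint sets, and the argument for Theorem 5.1(b) applies. □

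The dependence on $\phi$ in Theorem 3.6 must therefore be polynomial. We do not know whether its exponent can be lowered from $1$ to $1/2$, or whether Theorem 3.7 holds in linear space.
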